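# Least endemic level and reachable states of an SEIRS epidemic controlled only through its diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an SEIRS reaction-diffusion system with constant rates and mass-action incidence in dimension two or three. The only controls are the four diffusion coefficients, chosen separately as functions of space and time. We assume that the basic reproduction number exceeds one and that the initial state carries some infection and is not spatially constant. We determine the infimum of the long-run average prevalence: it is the equilibrium prevalence of the model in which symptomatic individuals do not transmit at all. The same infimum is obtained with uniformly elliptic controls lying below any prescribed positive bound. When no bounds on the controls are prescribed, we also prove that exponential eradication is possible if and only if the reproduction number of the asymptomatic phase is less than one, and we characterize the states that are approximately reachable in large time.

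**AMS (MOS) Subject Classification:** 35K57, 35Q92, 49J20, 92D30, 93B05.

## 1 Introduction

Regulating the movement of people is one of the first measures taken against a new epidemic. In a reaction-diffusion model, this measure changes the diffusion coefficients and leaves the reaction terms alone. It looks like a weak form of control, since Fickian diffusion can only flatten a density. It is therefore natural to ask how much it can achieve.

Most of the known answers concern constant diffusion rates that tend to zero in a heterogeneous environment. Allen, Bolker, Lou and Nevai [1] showed, for an SIS model with standard incidence, that slowing down the susceptibles eliminates the endemic infection if low-risk sites exist. For mass-action incidence, elimination requires in addition a small total population [4, 17]. With constant rates, even a complete immobilization of the susceptibles leaves the endemic level unchanged [15, Cor. 3.5]. An SEIRS model in a heterogeneous environment is analyzed in [16]. We also mention regional control through the reaction terms [2] and the numerical optimization of flows on networks [12].

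Colli, Gilardi and Marinoschi [5] proposed to use heterogeneous diffusion coefficients as the controls of the system

$$
\begin{aligned}
\partial_t s-\operatorname{div}(\kappa_s\nabla s)&=-(\beta_e e+\beta_i i)s+\gamma r,\\
\partial_t e-\operatorname{div}(\kappa_e\nabla e)&=(\beta_e e+\beta_i i)s-(\sigma+\phi_e)e,\\
\partial_t i-\operatorname{div}(\kappa_i\nabla i)&=\sigma e-\phi_r i,\\
\partial_t r-\operatorname{div}(\kappa_r\nabla r)&=\phi_e e+\phi_r i-\gamma r,
\end{aligned}\tag{1.1}
$$

posed in a bounded domain $\Omega$ with no-flux boundary conditions. The unknowns are the densities of the susceptible, exposed (asymptomatic), infected (symptomatic) and recovered individuals. The aim in [5] is to keep $e$ and $i$ small in a region $\Omega_C$. For controls that are constant on the sets of a fixed finite partition, that paper proves the existence of an optimum and first-order necessary conditions. These results do not tell how small the infection can be made.

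Here we answer this question over long horizons, allowing the partition to be chosen freely and to change in time. We work in dimension two or three with constant rates, so there is no low-risk site to exploit. If $N$ is the mean total density, the basic reproduction number and its asymptomatic part are

$$
R_0=R_e+\frac{\beta_i\sigma N}{(\sigma+\phi_e)\phi_r},\qquad R_e=\frac{\beta_eN}{\sigma+\phi_e}.
$$

For $R_0>1$, the homogeneous endemic equilibrium has prevalence $e+i=c_0N(1-1/R_0)$, with $c_0$ defined in Section 2. We prove that, from every infected and nonconstant initial state, the infimum of the long-run average prevalence is

$$
c_0N\,(1-1/R_e)_+ .
$$

Thus **diffusion control has the same long-run value as the perfect isolation of all symptomatic cases**, however large $\beta_i$ is. This remains true if the controller may only reduce the mobility below a given level. With no prescribed bounds on the controls, we also find the eradication threshold and the states reachable in large time. The role of asymptomatic transmission as the limit of isolation policies was identified by Fraser, Riley, Anderson and Ferguson [7], but (1.1) contains no isolation mechanism.

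The effect is nonlinear. The linearization at $(N,0,0,0)$ has a growing, spatially constant solution, which no control affects. Our proof uses the cycle of infection, recovery and loss of immunity to amplify an arbitrarily small heterogeneity until almost the whole population occupies a small set. From there the total incidence can be prescribed. We then construct a stable regime in which, outside a small focus, symptomatic transmission has almost no influence on the growth rate of the infection.

Some of our tools have known origins. Kolmes and Fisch [10] showed, in plasma physics, that averaging operations can approximate rearrangements; Lemma 3.3 is a version of their result for local diffusion. The lower bound uses the mean of a logarithm, as in Nash [14]. The insulated inclusions of Section 5.3 are in the spirit of double-porosity models [3].

Section 2 contains the assumptions and the statements. Section 3 introduces a relaxed dynamics, Section 4 deals with controllability, and Section 5 solves the control problem.

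## 2 Statement of the problem and results

We assume throughout that

$$
\Omega\subset\mathbb R^d,\ d\in\{2,3\},\ \text{is bounded, connected and smooth},\tag{2.1}
$$

$$
\beta_e\ge0\ \text{ and }\ \beta_i,\sigma,\phi_e,\phi_r,\gamma>0\ \text{ are constants}.\tag{2.2}
$$

Integrals, norms $\|\cdot\|_p$ and measures $|G|$ refer to the Lebesgue measure normalized by $|\Omega|=1$. A bar denotes the spatial mean, and $G^c=\Omega\setminus G$. For vectors of densities, $|\cdot|$ is the $\ell^1$ norm.

We write $u=(s,e,i,r)$ and $n=s+e+i+r$, and denote the right-hand side of (1.1) by $f(u)$. We set

$$
a=\sigma+\phi_e,\qquad \lambda(u)=\beta_ee+\beta_ii,\qquad S_*=\frac{a}{\beta_e+\beta_i\sigma/\phi_r},
$$

$$
\pi=(\pi_e,\pi_i,\pi_r)=\frac{(1,\ \sigma/\phi_r,\ a/\gamma)}{1+\sigma/\phi_r+a/\gamma},\qquad c_0=\pi_e+\pi_i .
$$

A *state* is a nonnegative element $u$ of $L^\infty(\Omega)^4$, and its *mass* is $N(u)=\bar n$. We give the set of states the $L^1$ topology. A state is *active* if $e+i\not\equiv0$ and at least one of its components is not constant. Active states form an open set.

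A *control* is a measurable quadruplet $\kappa=(\kappa_s,\kappa_e,\kappa_i,\kappa_r)$ that is bounded above and below by positive constants on every bounded time interval. For each control and each initial state $u_0$, problem (1.1) has a unique weak solution which, on bounded time intervals, is nonnegative and bounded and has components in $H^1(0,T;H^1(\Omega)^*)\cap L^2(0,T;H^1(\Omega))$. This is [6, Thm. 2.1], recalled in [5, Section 3]. The mass is conserved. We assume that

$$
u_0\ \text{is active and}\ N:=N(u_0)>S_*,\ \text{that is,}\ R_0>1.\tag{2.3}
$$

The average prevalence and the candidate optimal value are

$$
J_T=\frac1T\int_0^T(\bar e+\bar i)\,dt,\qquad J_*(N)=c_0\Bigl(N-\frac a{\beta_e}\Bigr)_+,
$$

with $J_*=0$ if $\beta_e=0$. Our main result is the following.

**Theorem 2.1.** *Assume (2.1)–(2.3).*

*(i) For every control, $\liminf_{T\to\infty}J_T\ge J_*(N)$.*

*(ii) For all $\kappa^*>0$ and $\varepsilon>0$ there exist $\kappa_*>0$ and a control, whose components take values in $[\kappa_*,\kappa^*]$ on $\Omega\times(0,\infty)$, such that*
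$$\limsup_{T\to\infty}J_T\le J_*(N)+\varepsilon .$$

The next result concerns eradication and the protection of a region. Its controls are not required to obey bounds that are uniform as $t\to\infty$.

**Theorem 2.2.** *Assume (2.1)–(2.3).*

*(i) If $R_e<1$, there is a control for which $\bar e+\bar i+\bar r$ tends to zero exponentially. If $R_e\ge1$, then $\int_0^\infty(\bar e+\bar i)\,dt=\infty$ for every control.*

*(ii) Whatever $R_e$ is, for every measurable $\Omega_C\subset\Omega$ with $|\Omega_C|<1$ there is a control such that*
$$\int_0^\infty\!\!\int_{\Omega_C}(e+i+e^2+i^2)<\infty .$$

To describe the reachable states, observe that $m=\bar u$ satisfies

$$
\dot m_s=-F+\gamma m_r,\quad \dot m_e=F-am_e,\quad \dot m_i=\sigma m_e-\phi_rm_i,\quad \dot m_r=\phi_em_e+\phi_rm_i-\gamma m_r,\tag{2.4}
$$

where $F=\overline{s\lambda(u)}\ge0$ is the total incidence. Now regard $F$ as a free input. Let $\mathcal M$ be the closure of the set of all values $m(T)$ obtained from $m(0)=(1,0,0,0)$, where $T\ge0$ is arbitrary and $F$ is any bounded nonnegative function for which $m_s\ge0$ on $[0,T]$. This set does not depend on $\beta_e$, $\beta_i$ or $\Omega$.

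**Theorem 2.3.** *Assume (2.1)–(2.3), and let $w$ be a state. If $\bar w\in N\mathcal M$, then for every $\varepsilon>0$ and every sufficiently large $T$ there is a control such that $\|u(T)-w\|_1<\varepsilon$. Conversely, $\operatorname{dist}(\bar u(T),N\mathcal M)\to0$ as $T\to\infty$, uniformly with respect to the control.*

Hence the balance laws (2.4) are the only obstruction in large time, and the four spatial profiles are arbitrary.

**Remark 2.4.** Nonconstancy of $u_0$ cannot be dropped, since a spatially constant solution is unaffected by the control. The lower bounds also hold for the density-dependent diffusion coefficients of [5], which become controls when evaluated along a solution.

**Remark 2.5.** The controls we construct are piecewise constant in time. On each time interval they are constant on the sets of a finite partition, as in [5]. We give no estimate of $\kappa_*$, of the number of sets or of the waiting time, and the densities become strongly concentrated. The theorems thus identify the limits of the model and do not provide a practical policy.

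In the proofs, $c$ denotes constants that may change from line to line. Their independence of a parameter is stated when it matters.

## 3 Relaxation of the state system

### 3.1 Basic properties

**Lemma 3.1.** *Let $u$ solve (1.1) on $(0,T)$. Let $u'$ be a bounded weak solution, of any sign, with the same control and with right-hand side $f(u')+g$, where $g$ is bounded. Then, with $c=2\max\{\beta_e,\beta_i\}$,*
$$
\sup_{t\le T}\|u(t)-u'(t)\|_1\le\exp\bigl(cT\|s'\|_\infty\bigr)\Bigl(\|u(0)-u'(0)\|_1+\int_0^T\|g\|_1\,dt\Bigr).
$$
*In particular, for a fixed control, the solution depends continuously on the initial state in $L^1$.*

*Proof.* We have
$$f(u)-f(u')=G\,(u-u')+s'\bigl(\lambda(u)-\lambda(u')\bigr)(-1,1,0,0),$$
where $G$ is the matrix of the transitions between compartments, with rates $\lambda(u),\sigma,\phi_e,\phi_r,\gamma$. Its off-diagonal entries are nonnegative and its columns sum to zero. Test the equation for each component of $u-u'$ by an approximation of its sign, and add. The contributions of diffusion and of $G$ are nonpositive, so the Gronwall lemma applies. ∎

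If the four diffusion coefficients coincide, then $n$ solves a linear equation without source and obeys the maximum principle. When they all equal a constant $k$, we write $\Psi^k_t$ for the solution map.

**Lemma 3.2.** *(a) If $e_0+i_0\not\equiv0$, then for every control and every $t>0$ all components of $u(t)$ have a positive infimum.*

*(b) If $z$ is active and $t>0$, then $\Psi_t^kz$ is active, belongs to $C^2(\overline\Omega)^4$ and is real analytic in $\Omega$.*

*(c) If a set $\mathcal Z$ of states is bounded in $L^\infty$ and weakly closed in $L^2$, then $\Psi^k_1\mathcal Z$ is compact.*

*Proof.* (a) By the Harnack inequality [13] and reflection at the boundary, a nonnegative nontrivial solution of the Neumann problem for $\partial_t-\operatorname{div}(\kappa_j\nabla\,\cdot)$ has a positive infimum at later times. On a bounded time interval and for large $c$, the functions $i,r,s,e$ are supersolutions for $\partial_t-\operatorname{div}(\kappa_j\nabla\,\cdot)+c$ with sources $\sigma e$, $\phi_ri$, $\gamma r$, $\beta_isi$. Their positivity follows in this order.

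(b) Smoothness is standard. Classical solutions of $\partial_tu-k\Delta u=f(u)$ with analytic $f$ are analytic in the space variables [8]. The function $\varphi=u-\bar u$ satisfies the Neumann condition and $\|\partial_t\varphi-k\Delta\varphi\|_2\le c\|\varphi\|_2$. By backward uniqueness for this inequality [9, 11], $\varphi(t)=0$ would imply $\varphi(0)=0$.

(c) Take a weakly convergent sequence in $\mathcal Z$. The corresponding solutions are uniformly bounded, since $0\le u_j\le n$. By the Aubin–Lions lemma and uniqueness, they converge to the solution starting from the weak limit. Parabolic smoothing makes the convergence strong at $t=1$. ∎

### 3.2 Ideal trajectories

A linear operator on $L^1(\Omega)$ is *doubly stochastic* if it preserves nonnegativity, constants and means. It is then a contraction in every $L^p$.

Consider the Neumann operators $-\operatorname{div}(k\nabla\,\cdot)$, where $k=k(x)>0$ takes finitely many values. Let $\mathcal S$ be the closure, in the strong operator topology of $L^2$, of the finite products of the operators of their heat semigroups. The set $\mathcal S$ is closed under products.

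**Lemma 3.3.** *Every doubly stochastic operator belongs to $\mathcal S$.*

*Proof.* **Averages.** For $|G|>0$, let $\Pi_G$ replace a function on $G$ by its mean over $G$ and leave it unchanged on $G^c$. This is an orthogonal projection.

Suppose first that $G$ is open and connected with $|\partial G|=0$, and let $A_k$ be the Neumann operator with coefficient $k1_G+1/k$. If $\varphi\in H^1(\Omega)$ is constant on $G$, the spectral theorem gives
$$\|\exp(-A_k)\varphi-\varphi\|_2^2\le\|A_k^{1/2}\varphi\|_2^2=k^{-1}\|\nabla\varphi\|_2^2\to0 .$$
Such functions are dense in the range of $\Pi_G$. If instead $\Pi_G\varphi=0$, put $\psi_k=\exp(-2A_k)\varphi$. Then $k\int_G|\nabla\psi_k|^2\le\|\varphi\|_2^2$, so every weak limit of $\psi_k$ is constant on $G$. Hence $\|\exp(-A_k)\varphi\|_2^2=(\psi_k,\varphi)\to0$. Thus $\Pi_G\in\mathcal S$.

Since $d\ge2$, every measurable set can be approximated in measure by finitely many balls joined by thin tubes inside $\Omega$. Therefore $\Pi_G\in\mathcal S$ whenever $|G|>0$.

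**Exchanges.** This step follows the idea of [10]. Let $G,G'$ be disjoint sets of equal positive measure, and split each of them into $M$ parts $G_k$, $G'_l$ of equal measure. Let $T_M$ consist of $\Pi_G\Pi_{G'}$, followed by all the $\Pi_{G_k\cup G'_l}$ in the lexicographic order of $(k,l)$. Starting from $1_G$, the value produced at step $(k,l)$ satisfies
$$w_{k,l}=\tfrac12(w_{k,l-1}+w_{k-1,l}),\qquad w_{k,0}=1,\quad w_{0,l}=0 .$$
It is the probability that a fair coin shows $l$ heads before $k$ tails. The final value on $G_k$ is $w_{k,M}$. For each $\delta>0$, this tends to zero uniformly for $k\le(1-\delta)M$.

Since $0\le T_M1_G\le1$ and the mean is conserved, we obtain $T_M1_G\to1_{G'}$. Also $T_M1_{G\cup G'}=1_{G\cup G'}$. So $\mathcal S$ contains the operator that averages over $G$ and $G'$ and exchanges the two values. By composition, any permutation of the values on finitely many disjoint sets of equal measure is available.

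**Conclusion.** Let $P$ be doubly stochastic. Choose conditional expectations $E_k\to I$ associated with finite partitions into cells of equal measure. Then $E_kPE_k\to P$ strongly. By Birkhoff's theorem, the matrix of $E_kPE_k$ is a limit of arithmetic means of permutation matrices $Q_1,\dots,Q_q$. To realize such a mean, apply $E_k$, split each cell into $q$ equal parts, permute the $l$-th parts according to $Q_l$, and apply $E_k$ again. ∎

An *ideal trajectory* is a finite concatenation of the following moves.

* A *jump* $v_j\mapsto P_jv_j$, $j\in\{s,e,i,r\}$, with four doubly stochastic operators. It takes no time.
* A *free flow* $\partial_tv=f(v)$, solved at each point of $\Omega$.
* A *pooled flow*. Choose four finite measurable partitions of $\Omega$, with conditional expectations $E=(E_s,E_e,E_i,E_r)$. Make the jump $v\mapsto Ev$ and then solve $\partial_tv=Ef(v)$.

A pooled flow is a finite system of ordinary differential equations. It preserves nonnegativity and mass, so it is global.

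**Proposition 3.4.** *Let $v$ be an ideal trajectory of duration $T>0$ from a state $v^0$ to a state $v^1$. There are controls whose solutions $u^k$, starting from $v^0$, satisfy*
$$u^k\to v\ \text{in }L^2(\Omega\times(0,T)),\qquad u^k(T)\to v^1\ \text{in }L^2(\Omega),\qquad \bar u^k\to\bar v\ \text{uniformly}.$$

*Proof.* Alternating $E$ with free flows of duration $h$ gives a scheme $v\mapsto v+hEf(v)+O(h^2)$ in a finite-dimensional space. It converges uniformly to the pooled flow, also when the initial values converge in $L^\infty$. Jumps and free flows are continuous in $L^\infty$. So it suffices to treat trajectories made of jumps and free flows. We show that each of these moves can be approximated in a way that preserves convergence in $L^2$ with a uniform $L^\infty$ bound.

For a jump, take products $P_j^k\to P_j$ from Lemma 3.3. Rescale their coefficients so that they act in a time $\tau_k\to0$. The linear propagators are $L^\infty$ contractions, whence
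$$\|u^k(t)\|_\infty\le c\|u^k(0)\|_\infty+c\int_0^t\bigl(1+\|u^k\|_\infty^2\bigr),$$
with $c$ independent of $k$. Thus $u^k$ is uniformly bounded on $[0,\tau_k]$ for large $k$, and $u_j^k(\tau_k)=P^k_ju^k_j(0)+O(\tau_k)$ in $L^\infty$.

For a free flow, take all coefficients equal to $1/k$. The maximum principle for $n$ gives a uniform bound. The Duhamel formula, the strong convergence $\exp(t\Delta/k)\to I$ and the Gronwall lemma give convergence in $L^2$, uniformly in time.

We shorten one free flow by the vanishing time spent on the jumps, and obtain the first two assertions. Since $f$ is quadratic, $f(u^k)\to f(v)$ in $L^1(\Omega\times(0,T))$. This gives the third, because jumps preserve means. ∎

Let $\mathcal R(u_0)$ be the set of states in the $L^1$ closure of all the values $u(T)$, as $T$ and the control vary. By Proposition 3.4 and Lemma 3.1,

$$
\text{an ideal trajectory that starts in }\mathcal R(u_0)\text{ ends in }\mathcal R(u_0).\tag{3.1}
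$$

For a jump alone, append a free flow whose duration tends to zero.

## 4 Controllability

We assume (2.3) and write $\mathcal R=\mathcal R(u_0)$. We use (3.1) and the closedness of $\mathcal R$ without further mention. Let $E_G$ be the conditional expectation for the partition $\{G,G^c\}$. Define

$$\mathcal F=\{m\in[0,\infty)^4:\ \text{every state with mean }m\text{ belongs to }\mathcal R\}.$$

Our goal is the inclusion $N\mathcal M\subset\mathcal F$.

### 4.1 Amplification of a heterogeneity

**Lemma 4.1.** *Let $v^k\in\mathcal R$ and $\bar v^k\to m$. If $\|v^k1_{G_k^c}\|_1\to0$ for some sets with $0<|G_k|\to0$, then $m\in\mathcal F$. In particular, $\mathcal F$ is closed.*

*Proof.* Let $\bar w=m$. If $m_j=0$, then $v^k_j\to0=w_j$. Otherwise put $h=w_j/m_j$. For large $k$ the operator
$$P^k\varphi=h\int_{G_k}\varphi+\frac{1-|G_k|h}{1-|G_k|}\int_{G_k^c}\varphi$$
is doubly stochastic, and $P^kv^k_j\to w_j$ in $L^1$. For the last assertion, take $v^k=m^k1_{G_k}/|G_k|$ with $m^k\in\mathcal F$. ∎

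Under a free flow, the pair $x=(e,i)$ solves $\dot x=H(s)x$, where
$$H(s)=\begin{pmatrix}\beta_es-a&\beta_is\\ \sigma&-\phi_r\end{pmatrix},\qquad \det H(s)=a\phi_r\Bigl(1-\frac s{S_*}\Bigr).$$

**Lemma 4.2.** *There is a compact set $K\subset(0,\infty)^4$ such that every nonnegative solution of $\dot m=f(m)$ with $|m|=N$ and $m_e+m_i>0$ has an $\omega$-limit point in $K$. Moreover, $\int_0^\infty\lambda(m)\,dt=\infty$ for such a solution.*

*Proof.* Fix $S\in(S_*,N)$. If $\limsup(m_e+m_i)<\delta$, then $\limsup m_r\le c\delta$. For a small $\delta$ independent of the solution, this gives $m_s\ge S$ eventually. But $H(S)$ has a positive eigenvalue with a positive left eigenvector, so $(m_e,m_i)$ would grow exponentially, which is impossible.

Hence the $\omega$-limit set meets $\{m\ge0:|m|=N,\ m_e+m_i\ge\delta\}$. Let $K$ be the image of this set under the time-one flow. Its elements have positive entries, and $\omega$-limit sets are invariant. Finally, $\lambda(m(t))$ is Lipschitz continuous and does not tend to zero. ∎

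The next lemma transfers a heterogeneity from the infected to the susceptibles, by way of the recovered, without weakening it in the infected.

**Lemma 4.3.** *Let $0<|A|,|B|<1$, $|A\cap B|=|A||B|$ and $D=A\cup B$. Let $\xi\ge0$ satisfy $E_A\xi=\xi$ and $\bar\xi=1$, and put $\xi'=E_D\xi$, $\xi''=E_B\xi'$. If $(m^0_s,\xi m^0_e,\xi m^0_i,m^0_r)\in\mathcal R$ for a vector $m^0$ with $m^0_e+m^0_i>0$, then*
$$(\xi''m_s,\ \xi m_e,\ \xi m_i,\ \xi'm_r)\in\mathcal R\quad\text{for some }m\in K .$$

*Proof.* Use the pooled flow with $E=(E_B,E_A,E_A,E_D)$. Since $A$ and $B$ are independent, we have $E_B\xi=1$, and $E_As=\bar s$ whenever $E_Bs=s$. Let $m(t)$ solve $\dot m=f(m)$ with $m(0)=m^0$. Substitution shows that the pooled flow is
$$(\xi''m_s+\tilde s,\ \xi m_e,\ \xi m_i,\ \xi'm_r+\tilde r),$$
where $\tilde s$ and $\tilde r$ have zero mean and solve
$$\partial_t\tilde r=-\gamma\tilde r,\qquad \partial_t\tilde s=-\lambda(m)\tilde s+\gamma E_B\tilde r .$$
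The function $\tilde r$ decays exponentially and $\int_0^\infty\lambda(m)=\infty$. Hence $\tilde s\to0$. Now let $t\to\infty$ along a sequence given by Lemma 4.2. ∎

**Proposition 4.4.** *The set $\mathcal F\cap K$ is not empty.*

*Proof.* Fix $A$ with $0<|A|<1$. A jump can turn any nonconstant bounded function $g$ into one that is constant on $A$ and on $A^c$, and strictly larger on $A$. Indeed, for small $\delta>0$, use the doubly stochastic operator

$$P\varphi=\bar\varphi+\delta\,(1_A-|A|)\int_\Omega(g-\bar g)\varphi .\tag{4.1}$$

**Step 1.** We show that $\mathcal R$ contains a state with nonconstant $s$ and with $\bar e,\bar i>0$. By Lemma 3.2, it contains an active state with positive components. If $r$ is not constant, apply (4.1) to it and replace the other components by their means. In the free flow, $\partial_ts$ then takes two different values at $t=0$, so $s$ becomes nonconstant. If $e$ or $i$ is not constant, the same procedure first makes $r$ nonconstant.

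**Step 2.** For $\theta\in[0,1]$ put $\xi_\theta=(1_A+\theta1_{A^c})/(|A|+\theta|A^c|)$, and define
$$\Theta=\{\theta\in[0,1]:\ (m_s,\xi_\theta m_e,\xi_\theta m_i,m_r)\in\mathcal R\ \text{for some }m\in K\}.$$
This set is closed, because $K$ is compact. We claim the following: if $\theta\in(0,1]$ and $\mathcal R$ contains a state $(s,\xi_\theta m_e,\xi_\theta m_i,r)$ with nonconstant $s$ and $m_e,m_i>0$, then $\Theta$ contains a number smaller than $\theta$.

Apply (4.1) to $s$, replace $r$ by its mean, and start a free flow. We indicate the values on $A$ and $A^c$ by subscripts. For a short time $s_A>s_{A^c}$. The vector $y=\theta x_A-x_{A^c}$ satisfies
$$\dot y=H(s_{A^c})\,y+\theta\,(s_A-s_{A^c})\,(\lambda_A,0),\qquad y(0)=0 .$$
This system is cooperative, with $\sigma>0$ and $\lambda_A>0$. So both entries of $y$ are positive for small $t>0$. That is, both ratios $e_{A^c}/e_A$ and $i_{A^c}/i_A$ drop below $\theta$.

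Let $\theta'<\theta$ be the larger ratio. A convex combination of $I$ and $\Pi_\Omega$ raises the other ratio to $\theta'$. Now average $s$ and $r$, apply Lemma 4.3, and average $s$ and $r$ again. We find that $\theta'\in\Theta$, as claimed.

**Step 3.** We show that $0\in\Theta$. Average $e$ and $i$ in the state of Step 1 and use the claim with $\theta=1$. It follows that $\theta_0=\min\Theta$ exists and is less than one.

Apply Lemma 4.3 with $\xi=\xi_{\theta_0}$. On $D^c$, which has positive measure, $\xi'=\xi<1$. Hence $\xi'>1$ on $D$, and $\xi''>1$ on $B$. Since $\xi''$ has mean one, the resulting $s$ is not constant. If $\theta_0$ were positive, the claim would contradict its minimality.

**Step 4.** The set $A$ was arbitrary. Take $|A|=b^2$ and an independent set $B$ with $|B|=b$, and apply Lemma 4.3 with $\xi=1_A/|A|$. Outside $D$ we have $\xi=\xi'=0$ and $\xi''=|A|/|D|\le b$. We thus obtain states in $\mathcal R$ with means in $K$ and with mass at most $Nb$ outside a set of measure at most $2b$. Let $b\to0$ along a subsequence and use Lemma 4.1. ∎

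### 4.2 The incidence as a control

For $p\ge0$, let $f^p$ be obtained from $f$ by multiplying $\beta_e$ and $\beta_i$ by $p$. For small $b>0$, choose sets with

$$|B|=b,\qquad|A|=b^2,\qquad|A\cap B|=pb^3,\qquad D=A\cup B.\tag{4.2}$$

The pooled flow with $E=(E_B,E_A,E_A,E_D)$ preserves the conditions $e=i=0$ on $A^c$ and $r=0$ on $D^c$. Under these conditions, let $S_1=\int_Bs$ and $S_0=\int_{B^c}s$, let $m_e,m_i,m_r$ be the means of $e,i,r$, and put $\Lambda=\beta_em_e+\beta_im_i$.

The incidence in $A\cap B$ is $pb^3(S_1/b)(\Lambda/b^2)=pS_1\Lambda$. Computing the other terms in the same way, we find

$$
\begin{aligned}
&\dot S_1=-p\Lambda S_1+\nu\gamma m_r,\qquad \dot S_0=-q\Lambda S_0+(1-\nu)\gamma m_r,\\
&\dot m_e=(pS_1+qS_0)\Lambda-am_e,\qquad \dot m_i=\sigma m_e-\phi_rm_i,\\
&\dot m_r=\phi_em_e+\phi_rm_i-\gamma m_r,
\end{aligned}\tag{4.3}
$$

where $q=(1-pb)/(1-b)$ and $\nu=|B|/|D|=1/(1+b-pb^2)$. System (4.3) depends smoothly on $b$ up to $b=0$. For $b=0$ the set $\{S_0=0\}$ is invariant, and on it the system is $\dot m=f^p(m)$.

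**Proposition 4.5.** *Every state $w$ with $\bar w\in N\mathcal M$ belongs to $\mathcal R$.*

*Proof.* We first show that $\mathcal F$ is forward invariant under $\dot m=f^p(m)$, for each $p\ge0$. If $m\in\mathcal F$, then
$$\bigl(m_s1_B/|B|,\ m_e1_A/|A|,\ m_i1_A/|A|,\ m_r1_D/|D|\bigr)\in\mathcal R .$$
Run (4.3) for a fixed time and let $b\to0$. The means converge to the solution of $\dot m=f^p(m)$. The mass outside $D$ is at most $S_0$, which tends to zero. Lemma 4.1 gives the invariance. Since $\mathcal F$ is closed, approximation by step functions extends it to all bounded measurable $p(t)\ge0$.

With $y=(m_e,m_i,m_r)$, write the last three equations of (2.4) as $\dot y=Ly+(F,0,0)$. The matrix $\exp(tL)$ is nonnegative, does not increase the $\ell^1$ norm, and decays exponentially. Let $y^F$ be the solution with zero initial value. An input $F$ on $[0,T]$ is allowed in the definition of $\mathcal M$ exactly when $|y^F|\le1$ on $[0,T]$.

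Take such an $F$, a number $\delta\in(0,1)$, and $m^0=(m_s^0,y^0)\in\mathcal F\cap K$. On $[0,T_1+T]$ put
$$y(t)=\exp(tL)y^0+(1-\delta)N\,y^F\bigl((t-T_1)_+\bigr),\qquad m_s=N-|y| .$$
This solves (2.4) with a bounded input $\tilde F\ge0$. For large $T_1$, both $m_s$ and $\lambda(m)$ are positive on the whole interval. Hence $\dot m=f^{p(t)}(m)$ with the bounded function $p=\tilde F/(m_s\lambda(m))$, and so $m(T_1+T)\in\mathcal F$. Letting $T_1\to\infty$ and then $\delta\to0$, we conclude that $N\mathcal M\subset\mathcal F$. ∎

For a constant input, $y^F$ increases to a multiple of $\pi$. Therefore

$$(S,(N-S)\pi)\in N\mathcal M\qquad\text{for }0\le S\le N.\tag{4.4}$$

### 4.3 A stable regime with nearly minimal prevalence

**Proposition 4.6.** *Let $N>S_*$ and $\varepsilon>0$, and let $\Omega'\subset\Omega$ have positive measure. There is a pooled flow with an equilibrium $v^*$ such that:*

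*(a) $v^*$ is active, $\bar v^*\in N\mathcal M$, $\bar e^*+\bar i^*<J_*(N)+\varepsilon$, and $e^*=i^*=0$ outside $\Omega'$;*

*(b) $v^*$ is locally exponentially stable among states of mass $N$, and Lyapunov stable among all states.*

*Proof.* Choose $S\in(0,N)$ with $\beta_eS<a$ and $c_0(N-S)<J_*(N)+\varepsilon$. Put $p=S_*/S$, and take sets as in (4.2) with $A\subset\Omega'$.

**The focus $A$.** For $b=0$, system (4.3) has the equilibrium $S_1=S$, $S_0=0$, $(m_e,m_i,m_r)=(N-S)\pi$, at which $\Lambda>0$. Suppose that its linearization at fixed mass has an eigenvalue $z$ with $\operatorname{Re}z\ge0$. The $S_0$ entry of the eigenvector vanishes, since $z\ne-\Lambda$. Eliminating the $m_i$ and $m_r$ entries by their equations, and the $S_1$ entry by the mass constraint, we obtain
$$
z+\frac{S_*\beta_i\sigma}{\phi_r}\,\frac z{z+\phi_r}+p\Lambda\Bigl[1+\frac{\phi_e}{z+\gamma}+\sigma\Bigl(z+\frac{\phi_r\gamma}{z+\phi_r+\gamma}\Bigr)^{-1}\Bigr]=0 .
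$$
The real part of the left-hand side is at least $p\Lambda>0$, a contradiction.

By the implicit function theorem, for small $b$ system (4.3) has a nearby equilibrium of mass $N$, and all eigenvalues of its linearization at fixed mass have negative real part. The second equation gives $S_0\ge0$. Let $v^*$ be the corresponding state. The last two equations show that $\bar v^*$ has the form (4.4). So (a) holds for small $b$.

**The rest of the domain.** We now refine the partitions so that the infection cannot grow outside $A$. Fix an integer $M$ with $(1+1/M)\beta_eS<a$. Split $B\setminus A$ into sets $B_1,\dots,B_M$ of equal measure, and split $D^c$ into sets $G_0,\dots,G_M$ of equal measure. Put $B_0=B_{M+1}=\emptyset$. Keep the partitions for $s$ and $r$, and use

$$
\begin{aligned}
&A,\ \ G_k\cup B_k\ \ (0\le k\le M)&&\text{for }e,\\
&A,\ \ G_k\cup B_{k+1}\ \ (0\le k\le M)&&\text{for }i.
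\end{aligned}\tag{4.5}
$$

Let $e_k,i_k$ be the values on $G_k$. On $B_k$ the values are then $e_k$ and $i_{k-1}$. Hence, omitting the terms with an empty set,

$$
\begin{aligned}
|G_k\cup B_k|\,(\dot e_k+ae_k)&=|B_k|\frac{S_1}b(\beta_ee_k+\beta_ii_{k-1})+|G_k|\frac{S_0}{1-b}(\beta_ee_k+\beta_ii_k),\\
|G_k\cup B_{k+1}|\,(\dot i_k+\phi_ri_k)&=\sigma\bigl(|G_k|e_k+|B_{k+1}|e_{k+1}\bigr).
\end{aligned}\tag{4.6}
$$

This system is linear in $(e_k,i_k)$. As $b\to0$ and $(S_1,S_0)\to(S,0)$, its matrix tends to that of
$$
\dot e_0=-ae_0,\qquad \dot e_k=\Bigl(1+\frac1M\Bigr)S(\beta_ee_k+\beta_ii_{k-1})-ae_k\quad(k\ge1),\qquad \dot i_k=\sigma e_k-\phi_ri_k .
$$
In the order $e_0,i_0,e_1,i_1,\dots$, the limit matrix is triangular, and $\beta_i$ does not appear on its diagonal. The diagonal entries $-a$, $-\phi_r$ and $(1+1/M)\beta_eS-a$ are negative. So, for small $b$, all eigenvalues of (4.6) at $v^*$ have negative real part.

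**Conclusion.** The refined flow leaves invariant the subspace where all $e_k,i_k$ and the value of $r$ on $D^c$ vanish. There it coincides with (4.3). The remaining eigenvalues at $v^*$ are those of (4.6), together with $-\gamma$. This proves exponential stability at fixed mass.

Regard now the conserved mass as a parameter. Nearby masses have nearby equilibria, with uniform local stability estimates. This gives Lyapunov stability. Finally, the initial jump $E$ is an $L^1$ contraction that fixes $v^*$, so these conclusions apply to all initial states close to $v^*$ in $L^1$. ∎

### 4.4 Proof of Theorem 2.3

We prove a uniform version of the first assertion, which is also needed in Section 5.3.

**Proposition 4.7.** *Let $\mathcal Z$ be a compact set of active states with masses greater than $S_*$. Let $w$ be a state with $\bar w\in\mathcal M$, and let $\varepsilon>0$. For every sufficiently large $T$ there is a finite family of controls on $(0,T)$ such that, for each initial state $z\in\mathcal Z$, one of them gives*

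$$J_T<J_*(N(z))+\varepsilon,\qquad\|u(T)-N(z)w\|_1<\varepsilon.\tag{4.7}$$

*Proof.* Fix $z\in\mathcal Z$, put $N=N(z)$, and take $v^*$ from Proposition 4.6 with $\varepsilon/4$ in place of $\varepsilon$. Both $z$ and $v^*$ satisfy (2.3). So Proposition 4.5 gives $v^*\in\mathcal R(z)$ and $Nw\in\mathcal R(v^*)$. By Lemma 3.1 and Lyapunov stability, we can choose, in this order:

* a control $\kappa''$ of duration $T''$ and a number $\delta\in(0,\varepsilon/8)$, such that $\kappa''$ takes all states within $2\delta$ of $v^*$ to within $\varepsilon/2$ of $Nw$;
* a number $\delta'>0$, such that pooled flows starting within $\delta'$ of $v^*$ stay within $\delta$ of $v^*$;
* a control $\kappa'$ of duration $T'$ that takes a neighborhood $O$ of $z$ to within $\delta'$ of $v^*$.

Let $T>T'+T''$ and start from any state in $O$. Apply $\kappa'$. Then use Proposition 3.4 to follow the pooled flow for the time $T-T'-T''$, with errors less than $\delta$. Finally apply $\kappa''$. During the middle phase $\bar e+\bar i<J_*(N)+\varepsilon/2$. After shrinking $O$, we obtain (4.7) for all initial states in $O$ and all $T$ above a common threshold.

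A finite cover of $\mathcal Z$ gives one threshold for all of $\mathcal Z$. For fixed $T$ and a fixed control, (4.7) is an open condition on the initial state. A second finite cover gives the finite family. ∎

The first assertion of Theorem 2.3 follows by taking $\mathcal Z=\{u_0\}$ and the target $w/N$. For the converse, let $F$ be the total incidence of a solution and $y=(\bar e,\bar i,\bar r)$. Then
$$y(t)=\exp(tL)y(0)+Ny^{F/N}(t).$$
Both terms are nonnegative, so $|y^{F/N}|\le1$. Hence $\operatorname{dist}(\bar u(T),N\mathcal M)\le2|\exp(TL)y(0)|$, which tends to zero. ∎

## 5 The control problem

### 5.1 Lower bounds

We prove Theorem 2.1(i) and the second assertion of Theorem 2.2(i). We may assume that $\beta_e>0$. By Lemma 3.2(a) and comparison, $e$ is bounded away from zero on $\Omega\times[1,T]$. Testing its equation by $1/e$, we obtain
$$
\frac d{dt}\int_\Omega\log e=\int_\Omega\kappa_e|\nabla\log e|^2+\beta_i\int_\Omega\frac{si}e+\beta_e\bar s-a\ \ge\ \beta_e\bar s-a .
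$$
Integration in time and the Jensen inequality give

$$
\beta_e\int_1^T(\bar e+\bar i+\bar r)\,dt\ \ge\ (\beta_eN-a)(T-1)+\int_\Omega\log e(1)-\log\bar e(T).\tag{5.1}
$$

On the other hand, integrating the last two equations of (2.4) yields

$$
\int_0^T(\bar e+\bar i)\,dt=c_0\int_0^T(\bar e+\bar i+\bar r)\,dt+O(1)\qquad\text{as }T\to\infty.\tag{5.2}
$$

Since $\bar e\le N$, Theorem 2.1(i) follows from (5.1) and (5.2).

Suppose now that $R_e\ge1$ and $\int_0^\infty(\bar e+\bar i)<\infty$. By (5.2), the left-hand side of (5.1) is bounded. Then $\bar e(T)$ stays above a positive constant, which contradicts its integrability. ∎

### 5.2 Eradication and protection of a region

**End of the proof of Theorem 2.2(i).** Let $\beta_eN<a$. Use the pooled flow of Section 4.3 with $A=\emptyset$, $D=B$ and $S=N$. It has the equilibrium $v^\circ=(s^\circ,0,0,0)$, where $s^\circ=N1_B/b$. For small $b$, all eigenvalues of (4.6) at $v^\circ$ have negative real part.

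Write $y=(e,i,r)$. The pooled flow has the form $\dot y=\tilde H(s)y$ with $\|\dot s\|_1\le c\|y\|_1$. A quadratic Lyapunov function for the stable matrix $\tilde H(s^\circ)$ also works for $s$ near $s^\circ$. A continuation argument therefore gives $\delta_0,C_0,\omega>0$ such that, whenever $\|v(0)-v^\circ\|_1\le\delta_0$,
$$
\|y(t)\|_1\le C_0\exp(-\omega t)\|y(0)\|_1,\qquad\|s(t)-s^\circ\|_1\le\|s(0)-s^\circ\|_1+C_0\|y(0)\|_1 .
$$
Here $v(0)$ may be any state, since the initial jump is a contraction that fixes $v^\circ$.

Choose $\tau$ with $C_0\exp(-\omega\tau)\le1/4$, and put $\delta=\delta_0/(2C_0+4)$. By Proposition 4.5, we can bring the solution of (1.1) within $\delta$ of $v^\circ$ at some time $t_0$. Let $t_k=t_0+k\tau$. On $[t_k,t_{k+1}]$, use Proposition 3.4 to follow the pooled flow starting from $u(t_k)$, with errors at most $\delta2^{-k-2}$. By induction,
$$
\|y(t_k)\|_1\le\delta2^{-k},\qquad\|s(t_k)-s^\circ\|_1\le\delta+(C_0+1)\delta\sum_{l<k}2^{-l}.
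$$
In particular, $u(t_k)$ stays within $\delta_0$ of $v^\circ$. The means are approximated uniformly in time, so $\bar e+\bar i+\bar r\le c\,2^{-k}$ on $[t_k,t_{k+1}]$. ∎

**Proof of Theorem 2.2(ii).** Take $v^*$ from Proposition 4.6 with $\Omega'=\Omega\setminus\Omega_C$. There are $\delta,\tau>0$ such that the pooled flow from any state $z$ of mass $N$ with $\|z-v^*\|_1\le\delta$ satisfies
$$
\|v(\tau)-v^*\|_1\le\tfrac14\|z-v^*\|_1,\qquad\sup_{0<t\le\tau}\|v(t)-v^*\|_\infty\le c\|z-v^*\|_1 .
$$
Bring the solution within $\delta$ of $v^*$ and iterate as above. We obtain $\|u(t_k)-v^*\|_1\le\delta2^{-k}$ and
$$\|u-v^*\|_{L^2(\Omega\times(t_k,t_{k+1}))}\le c\,2^{-k}.$$
Since $e^*=i^*=0$ on $\Omega_C$, summation over $k$ gives the result. ∎

### 5.3 Controls with a prescribed upper bound

It remains to prove Theorem 2.1(ii). Shrinking a domain by a factor $\ell$ multiplies the required diffusion coefficients by $\ell^2$. We shall therefore apply Proposition 4.7 in many small cells. First we show that the cells can be decoupled.

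**Lemma 5.1.** *Let finitely many smooth domains $Y_k$ have disjoint closures contained in $\Omega$, and let a control on $(0,T)$ be given in each of them. For an initial state $z$ on $\Omega$, let $v$ solve the Neumann problem (1.1) in each $Y_k$ and follow the free flow elsewhere. Extend the controls by a constant $\eta>0$, and let $u^\eta$ be the resulting solution in $\Omega$ starting from $z$. Then $u^\eta(t)\to v(t)$ in $L^1(\Omega)$ as $\eta\to0$, for every $t\in[0,T]$.*

*Proof.* Let $\tilde v^\eta$ solve the linear equations with the extended coefficients, the source $g=f(v)$ and the initial value $z$. It is bounded in $L^\infty$ independently of $\eta$.

Put $G=\bigcup Y_k$ and $\mathcal V=\{\varphi\in L^2(\Omega):\varphi|_G\in H^1(G)\}$. The space $H^1(\Omega)$ is dense in $\mathcal V$. By the energy estimate, $\tilde v_j^\eta$ is bounded in $L^2(0,T;\mathcal V)$, and its flux outside $G$ tends to zero in $L^2$. Every weak limit therefore solves
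$$\frac d{dt}\int_\Omega\psi\varphi+\int_G\kappa_j\nabla\psi\cdot\nabla\varphi=\int_\Omega g_j\varphi\quad\text{for all }\varphi\in\mathcal V,\qquad\psi(0)=z_j .$$
The unique solution of this problem is $v_j$. Integrating the equations in time also gives $\tilde v^\eta_j(t)\rightharpoonup v_j(t)$ for each $t$.

The energy identities and weak lower semicontinuity of the dissipation yield $\limsup\|\tilde v_j^\eta(t)\|_2\le\|v_j(t)\|_2$. So the convergence is strong at each time. Now apply Lemma 3.1 with $u'=\tilde v^\eta$. The residual $f(v)-f(\tilde v^\eta)$ tends to zero in $L^1(\Omega\times(0,T))$. ∎

Cut $\Omega$ by a hyperplane into two nonempty open parts $\Omega^\pm$. Put $m^+=(1,0,0,0)$ and $m^-=(0,\pi)$, which belong to $\mathcal M$ by (4.4). Let $w=Nm^\pm$ on $\Omega^\pm$. This active state will be the point of return of a repeated cycle.

**Proposition 5.2.** *Let $z$ be active with mass $N>S_*$, and let $\kappa^*,\varepsilon>0$. For every sufficiently large $T$ there is a control on $(0,T)$, bounded by $\kappa^*$, such that the solution starting from $z$ satisfies*
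$$J_T<J_*(N)+\varepsilon,\qquad\|u(T)-w\|_1<\varepsilon .$$

*Proof.* Fix $0<\mu<\min\{1/4,N-S_*\}$. The main point is to create, in most cells, a heterogeneity whose size does not depend on $\ell$.

**Step 1: two different evolutions.** Choose $t_1>0$ so that $z^1=\Psi^{\kappa^*}_{t_1}z$ satisfies $|n-N|\le\mu$ in $\Omega$. This is possible because $n$ solves the heat equation.

By Lemma 3.2, $z^1$ is nonconstant and analytic. It satisfies the Neumann condition, so $\Delta z^1\not\equiv0$. Hence $\Delta z^1\ne0$ almost everywhere. Let $U(t)=\Psi_t^{\kappa^*}z^1$, and let $Z(t)$ be the free flow from $z^1$. Then $(U(t)-Z(t))/t\to\kappa^*\Delta z^1$ pointwise as $t\to0$. So there are $h,c_1>0$ such that $U_e(h)\ge8c_1$ in $\Omega$ and

$$|U(h)-Z(h)|\ge8c_1\quad\text{outside a set of measure at most }\mu.\tag{5.3}$$

**Step 2: insulated cores.** Fix a smooth domain $Y$ containing the origin, with $\overline Y\subset(-\frac12,\frac12)^d$ and Lebesgue measure at least $1-\mu$. Let $Y^0$ be the ball of radius $\rho$ about the origin, with $2Y^0\subset Y$. Consider those $k\in\mathbb Z^d$ for which the cube $\ell(k+[-\frac12,\frac12]^d)$ lies in $\Omega^+$ or in $\Omega^-$. We call $\ell(k+Y)$ a *cell* and $\ell(k+Y^0)$ its *core*.

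Starting from $z^1$, use for the time $h$ a coefficient $\kappa$ common to the four equations, equal to $\eta\le\kappa^*$ in the cores and to $\kappa^*$ elsewhere. The solution $u$ satisfies $|n-N|\le\mu$. We claim that

$$\|u(h)-U(h)\|_2^2\le c\rho^d,\quad\text{with }c\text{ independent of }\rho,\ell,\eta,\tag{5.4}$$

$$u(h)\to Z(h)\ \text{ in }L^2\text{ of the cores as }\eta\to0,\ \text{ for fixed }\rho,\ell.\tag{5.5}$$

To prove (5.4), take a smooth cutoff $\zeta$ that equals one on the unit ball and is supported in the ball of radius two. For each $l\le d$, choose $l'\ne l$. The field
$$\partial_{l'}(\zeta x_{l'})\,\mathbf e_l-\partial_l(\zeta x_{l'})\,\mathbf e_{l'}$$
is divergence free and equals the basis vector $\mathbf e_l$ on the unit ball. Use these fields as columns, rescale their argument, and place a copy around each core. We obtain a matrix field $W$ with divergence-free columns and compact support in $\Omega$, such that $W=I$ on the cores and $\|W\|_2^2\le c\rho^d$.

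Since $\kappa(I-W)=\kappa^*(I-W)$, the difference $\varphi=u_j-U_j$ solves
$$
\partial_t\varphi-\operatorname{div}(\kappa\nabla\varphi)=\operatorname{div}(\kappa W\nabla U_j)-\kappa^*W:D^2U_j+f_j(u)-f_j(U).
$$
Test by $\varphi$ and absorb $\int\kappa|\nabla\varphi|^2$ by the Young inequality. The functions $u$, $\nabla U$ and $D^2U$ are bounded independently of $\rho,\ell,\eta$. Summation over $j$ and the Gronwall lemma give (5.4).

To prove (5.5), test the equation for $u-Z$ by $\psi^2(u-Z)$, where $\psi$ is smooth with compact support in the cores. Since $Z$ is smooth, we get
$$\frac d{dt}\sum_j\|\psi(u_j-Z_j)\|_2^2\le c\sum_j\|\psi(u_j-Z_j)\|_2^2+c_\psi\eta .$$
This and the uniform bounds on $u$ and $Z$ give (5.5).

**Step 3: choice of the parameters.** By (5.4) and the Chebyshev inequality, we can fix $\rho$ so that, for all $\ell$ and $\eta$, the cells on which the mean of $|u(h)-U(h)|$ exceeds $c_1$ have total measure at most $\mu$.

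Let $\mathcal Z_0$ be the set of states $v$ on $Y$ such that
$$|n-N|\le\mu\ \text{a.e.},\qquad\bar v_e\ge c_1,\qquad|\bar v-(\text{mean of }v\text{ over }Y^0)|\ge c_1 .$$
This set is bounded and weakly closed, and it consists of active states. It does not depend on $\ell$ or $\eta$. By Lemma 3.2 on $Y$, the set $\Psi_1^1\mathcal Z_0$ is compact and consists of active states with masses greater than $S_*$.

Apply Proposition 4.7 on $Y$ to this set, with tolerance $\mu$ and with each of the constant targets $m^\pm$. For any large $T_2$ we obtain finitely many controls. Precede each of them by one unit of time with all coefficients equal to one, and let $\hat\kappa$ be a common upper bound.

Next choose $\ell$ so small that $\ell^2\hat\kappa\le\kappa^*$, that the cells have total measure at least $1-2\mu$, and that $U(h)$ and $Z(h)$ oscillate by at most $c_1$ on each cell. Finally, by (5.5), choose $\eta$ so that the mean of $|u(h)-Z(h)|$ over each core is at most $c_1$.

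**Step 4: control in the cells.** Call a cell *good* if the mean of $|u(h)-U(h)|$ over it is at most $c_1$ and it contains a point where the inequality in (5.3) holds. The good cells have total measure at least $1-4\mu$. In a good cell, the means of $u(h)$ over the cell and over its core differ by at least $4c_1$, and the mean of $e(h)$ is at least $7c_1$. So the restriction of $u(h)$, rescaled to $Y$, belongs to $\mathcal Z_0$.

In each good cell $\ell(k+Y)\subset\Omega^\pm$, use $\ell^2\kappa(x/\ell-k,t)$, where $\kappa$ is the control of Step 3 for this rescaled state and the target $m^\pm$. Consider the decoupled evolution of Lemma 5.1. In each good cell, its average prevalence over the last $T_2$ units of time is at most $J_*(N)+2\mu$, and its final mean distance from $w$ is at most $2\mu$. On the remaining set, of measure at most $4\mu$, the free flow keeps $n\le N+1$.

By Lemma 5.1 and dominated convergence, a sufficiently small positive coefficient outside the good cells changes the overall prevalence and the final distance by less than $\mu$. The preliminary time $t_1+h+1$ is independent of $T_2$, so it contributes less than $\mu$ to $J_T$ when $T=t_1+h+1+T_2$ is large. Altogether,
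$$J_T\le J_*(N)+C\mu,\qquad\|u(T)-w\|_1\le C\mu,$$
where $C$ depends only on $N$. All the coefficients used are bounded by $\kappa^*$, and $\mu$ was arbitrarily small. ∎

**Proof of Theorem 2.1(ii).** Put $\Psi=\Psi^{\kappa^*}_1$. By the smoothing of the heat equation for $n$, there is $C_1$ such that $\|\Psi z\|_\infty\le C_1$ for all states $z$ of mass $N$. By Lemma 3.1, $\|\Psi z-\Psi w\|_1\le C_2\|z-w\|_1$. Since $\Psi w$ is active, we can fix $\delta>0$ so that
$$\mathcal Z_1=\{\text{states }v:\ N(v)=N,\ \|v\|_\infty\le C_1,\ \|v-\Psi w\|_1\le C_2\delta\}$$
consists of active states. This set is bounded, convex and closed, hence weakly closed. By Lemma 3.2, $\Psi\mathcal Z_1$ is a compact set of active states.

For each initial state in $\Psi\mathcal Z_1$, Proposition 5.2 gives a control bounded by $\kappa^*$, of some duration $T\ge4N/\varepsilon$, such that
$$J_T<J_*(N)+\varepsilon/2,\qquad\|u(T)-w\|_1<\delta .$$
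By Lemma 3.1, the same control works in a neighborhood of that state. So a finite family of such controls serves all of $\Psi\mathcal Z_1$.

Use Proposition 5.2 once to bring $u_0$ within $\delta$ of $w$, and then repeat the following cycle. First set all coefficients equal to $\kappa^*$ for two units of time, which brings the state into $\Psi\mathcal Z_1$. Then apply a suitable member of the finite family, which brings it back within $\delta$ of $w$.

Only finitely many controls occur, so the coefficients have a common lower bound $\kappa_*>0$ and the cycles have bounded lengths. The average prevalence over each cycle is at most
$$J_*(N)+\varepsilon/2+2N/T\le J_*(N)+\varepsilon .$$
This completes the proof. ∎
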